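\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{The Complexity of Gittins Indices\\ under Arm Switch Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gittins index of a finite Markov arm can be computed exactly in polynomial time. This paper asks what remains of this fact when switches away from the arm are allowed only at prescribed values of its operating time. If these times form one interval, then $p$ binary digits of the index can be computed in time polynomial in $p$ and the input size. If they form two intervals, the problem is PSPACE-complete. This holds already for acyclic chains and the fixed feasible set $[0,1]\cup[2,\infty]$. In integer time, it is enough to forbid a switch at a single instant. For any number of intervals, the index can be approximated within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input size.
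\end{abstract}

\section{Introduction}

A multi-armed bandit process models the allocation of one resource among independent projects, called arms. The theorem of Gittins and Jones (1974) is useful for two reasons. It reduces the allocation problem to one index per arm, and the index is easy to compute. For a finite Markov chain, the algorithms of Varaiya et al.\ (1985) and Ni\~no-Mora (2007) find it exactly in polynomial time.

Bao et al.\ (2018) showed that the first property survives very general restrictions on switching. Each arm carries a closed set of feasible times, measured on its own clock, and holds the machine exclusively outside that set. An index policy is still optimal. They left the computation of their indices as a challenge, even for finite Markov chains. Explicit formulas have since been obtained for L\'evy and diffusion arms whose feasible times form a Poisson or renewal process (P\'erez and Yamazaki, 2023; Noba et al., 2026). In those models the restriction starts afresh at every feasible time.

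In this paper we ask how simple a restriction can be and still destroy the second property. As an example, consider a job that moves through finitely many observable stages, with exponential durations, and never returns to an earlier stage. Suppose that it may be preempted at any time except during its second hour of processing. We show that computing the index of such a job is PSPACE-complete.

The known hardness results nearest to this one concern richer control problems. Papadimitriou and Tsitsiklis (1999) proved that restless bandits are PSPACE-hard, using many interacting arms. Balaji et al.\ (2019) proved that finding an exactly optimal action in a Markov decision process with a horizon given in binary is EXPTIME-complete. Their construction relies on actions that choose between successor states. Majumdar et al.\ (2020) studied the decidability of time-bounded problems in continuous time. Here there is one uncontrolled chain, and the only decision is when to stop. On the algorithmic side, Ni\~no-Mora (2011) computes a related finite-horizon index in time polynomial in the horizon itself, and Tseng (1990) obtains a logarithmic dependence on the horizon under a fixed contraction rate.

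The contributions of the paper are the following.
\begin{enumerate}[(1)]
\item Computing $p$ digits of the index is PSPACE-complete for acyclic chains with feasible set $[0,1]\cup[2,\infty]$ (Theorem~\ref{thm:hard}). The same holds in integer time when one instant is removed from the feasible set (Theorem~\ref{thm:discrete}).
\item Neither the second interval nor the high precision can be dispensed with. With one interval the problem is solvable in polynomial time, and with any number of intervals there is a fully polynomial approximation scheme (Theorem~\ref{thm:alg}).
\end{enumerate}

The difficulty in (1) is that the optimality equation of a stopping problem can only add with nonnegative weights, integrate and take positive parts. It can neither subtract one unknown value from another nor take the larger of two, and an acyclic chain contains no oscillator. The main step is to build an exponentially fast clock with these operations (Lemma~\ref{lem:clock}). Repeated frequency doubling by rectifiers appears in Telgarsky (2016), where negative weights are essential. A hierarchy of scales is used by \v{S}\'ima and Orponen (2003) to obtain long computations in convergent dynamical systems. We also use the double-rail encoding of Goldschlager (1977). The algorithms in (2) rest on two familiar ideas: the monotonicity of stopping regions in the remaining time (Peskir and Shiryaev, 2006) and geometric time grids (as in Hall et al., 1997).

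Section~\ref{sec:model} formulates the problem. Section~\ref{sec:single} studies the stopping problem of a single arm and gives the algorithms. Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:concl} concludes.

\section{Model Specification}\label{sec:model}

An instance consists of the following data. All numbers are rational and written in binary.

\begin{enumerate}
\item \textbf{Arm.} A continuous-time Markov chain $\xi$ on a finite set $S$ has generator $Q=(q_{vu})$ and a given initial state $v_*$. Write $q_v=-q_{vv}$. The reward rate in state $v$ is $r(v)$, and the discount rate is $\beta>0$. The chain is \emph{acyclic} if it can never return to a state that it has left.

\item \textbf{Restrictions.} The feasible set $\M\subset[0,\infty]$ contains $0$ and $\infty$ and is given as a finite union of closed intervals, possibly degenerate. The connected components of $\M\cap(0,\infty)$ are called \emph{windows}. We write $\tau\in\M$ for a stopping time of $\xi$ with values in $\M$.

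\item \textbf{Index.} The Gittins index under the restriction is
\begin{equation}\label{eq:index}
\Gamma=\sup_{\tau\in\M,\ \tau>0}\frac{\E\int_0^\tau e^{-\beta t}r(\xi_t)\,dt}{\E\int_0^\tau e^{-\beta t}\,dt}.
\end{equation}
This is $\beta$ times the index of Bao et al.\ (2018) at time $0$.

\item \textbf{Objective.} The problem \textsc{Index} is as follows. Given an arm with $0\le r\le1$, a set $\M$ and an integer $p$ in unary, output a number within $2^{-p}$ of $\Gamma$. We call it PSPACE-complete on a class of instances if it is solvable in polynomial space and every language in PSPACE can be decided in polynomial time with one call on an instance of that class.
\end{enumerate}

Some remarks on the formulation are in order.
\begin{enumerate}[(a)]
\item The index at a later feasible time is an instance of the same problem with $\M$ shifted. Shifting does not increase the number of windows.
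\item One window covers a minimum commitment period, a deadline after which the arm cannot be left, and the combination of the two. Two windows arise as soon as a nonpreemptable period lies between two preemptable ones.
\item An \emph{integer-time arm} has a transition matrix $P$ and a discount factor $\gamma\in(0,1)$, and $\M\subset\mathbb N\cup\{\infty\}$. Its index is \eqref{eq:index} with the integrals replaced by $\sum_{t<\tau}\gamma^tr(\xi_t)$ and $\sum_{t<\tau}\gamma^t$.
\item An increasing affine change of $r$ changes $\Gamma$ in the same way. We may therefore build arms with rewards of either sign and normalize them afterwards.
\item A positive number is said to have \emph{polynomial size} if the absolute value of its logarithm is polynomially bounded in the input length. The matrices $e^{(Q-\beta I)t}$ can be computed to polynomially many digits in polynomial time, by scaling and squaring.
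\end{enumerate}

\section{Gittins Indices for a Single Markov Arm}\label{sec:single}

Section~\ref{sec:retire} collects the properties of the underlying stopping problem. Section~\ref{sec:alg} derives the algorithms from them.

\subsection{The retirement problem}\label{sec:retire}

Following Whittle (1980), introduce a charge $m$ per unit time and put
\[
U^m(t,v)=\sup_{\tau\in\M,\ \tau\ge t}\E\Big[\int_t^\tau e^{-\beta(u-t)}(r(\xi_u)-m)\,du\ \Big|\ \xi_t=v\Big],
\qquad \Phi(m)=U^m(0,v_*).
\]
Directly from the definitions,
\begin{equation}\label{eq:basic}
\Phi(m)\ge0,\qquad \Phi(m)>0\iff\Gamma>m,\qquad |U^m-U^{m'}|\le |m-m'|/\beta .
\end{equation}
Let $(t_1,t_2)$ be a gap of $\M$ with $t_2<\infty$. For $t\in(t_1,t_2)$,
\begin{equation}\label{eq:gap}
U^m(t,\cdot)=\int_0^{t_2-t}e^{(Q-\beta I)u}(r-m)\,du+e^{(Q-\beta I)(t_2-t)}U^m(t_2,\cdot).
\end{equation}
At $t=t_1$, the value is the positive part of the right-hand side.

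Inside a window the equation is nonlinear. For $\kappa\ge0$ and a bounded function $f$, define
\[
R_\kappa f(s)=\max_{0\le\theta\le s}\int_\theta^se^{-\kappa(s-u)}f(u)\,du .
\]
This is the solution of $x'=f-\kappa x$, $x(0)=0$, reflected at zero.

\begin{lemma}\label{lem:back}
Let $[t_0,t_1]\subset\M$. For $0\le s\le t_1-t_0$ put
\[
x_v(s)=U^m(t_1-s,v),\qquad f_v=r(v)-m+\sum_{u\ne v}q_{vu}x_u,\qquad \kappa_v=q_v+\beta .
\]
Then
\begin{equation}\label{eq:back}
x_v(s)=\max\Big\{e^{-\kappa_vs}x_v(0)+\int_0^se^{-\kappa_v(s-u)}f_v(u)\,du,\ \ R_{\kappa_v}f_v(s)\Big\}.
\end{equation}
In particular, $x_v=R_{\kappa_v}f_v$ if $x_v(0)=0$. Any function of the form \eqref{eq:back} with $x_v(0)\ge0$ is Lipschitz with constant $\|f_v\|_\infty+\kappa_v\|x_v\|_\infty$.
\end{lemma}

\begin{proof}
Until the first jump of the chain, a stopping time coincides with a deterministic time. This time either equals $t_1-\theta$ for some $\theta\in[0,s]$ or lies beyond $t_1$. After a jump before $t_1$, the best continuation is worth $U^m$ at the new state. Conditioning on the first jump gives \eqref{eq:back}.

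The formula remains valid when restarted at any $s$. Hence
\[
(1-\kappa_vh)x_v(s)-h\|f_v\|_\infty\le x_v(s+h)\le x_v(s)+h\|f_v\|_\infty ,
\]
which proves the last assertion.
\end{proof}

In the rest of this section $0\le r\le1$ and $0\le m\le1$. The next lemma makes the equivalence in \eqref{eq:basic} quantitative.

\begin{lemma}\label{lem:sep}
For $\varepsilon\in(0,1)$ one can compute $\zeta>0$, with bit length polynomial in those of the instance and of $\varepsilon$, such that $\Gamma>m+\varepsilon$ implies $\Phi(m)\ge\zeta$.
\end{lemma}

\begin{proof}
Let $\kappa=\max_v\kappa_v$ and $L=1+2\kappa/\beta$. Since $|U^m|\le1/\beta$, Lemma~\ref{lem:back} shows that $U^m(\cdot,v)$ is $L$-Lipschitz on each interval contained in $\M$. Choose $t_0\le\min\{1/\kappa,\varepsilon/(2\kappa L)\}$ such that $(0,t_0)$ is either contained in $\M$ or disjoint from it. Put $\zeta=\varepsilon t_0/4$, and note that $\int_0^{t_0}e^{-\kappa t}dt\ge t_0/2$.

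Take $\tau\in\M$ with positive value under the charge $m+\varepsilon$. Let $\theta>0$ be the time at which it stops if no jump has occurred. If $\theta\ge t_0$, then $\E\int_0^\tau e^{-\beta t}dt\ge t_0/2$, so $\Phi(m)\ge\varepsilon t_0/2$.

If $\theta<t_0$, then $[0,t_0]\subset\M$. Put
\[
f^m(t)=r(v_*)-m+\sum_{u\ne v_*}q_{v_*u}U^m(t,u).
\]
Since $\tau$ has positive value, $f^{m+\varepsilon}(t)>0$ for some $t\le t_0$. Also $f^m\ge f^{m+\varepsilon}+\varepsilon$, and $f^m$ is $\kappa L$-Lipschitz on $[0,t_0]$. Thus $f^m\ge\varepsilon/2$ on $[0,t_0]$. Stopping at $t_0$ in the absence of a jump, and continuing optimally after a jump, earns at least $\varepsilon t_0/4$.
\end{proof}

Write $D(t)=\int_0^te^{-\beta u}du$, and let $\Phi'$ denote the function $\Phi$ for another feasible set $\M'$.

\begin{lemma}\label{lem:thin}
Let $\M'\subset\M$ and $\varepsilon,\eta\ge0$. Suppose that, for every $t\in\M$, the first point $t'\ge t$ of $\M'$ satisfies $D(t')\le(1+\varepsilon)D(t)+\eta$. Then
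\[
\Phi(m)-\eta\le\Phi'\big(m/(1+\varepsilon)\big)\le\Phi\big(m/(1+\varepsilon)\big).
\]
\end{lemma}

\begin{proof}
Delay each $\tau\in\M$ to the next point $\tau'$ of $\M'$. The reward does not decrease, and $mD(\tau')/(1+\varepsilon)\le mD(\tau)+\eta$. This gives the first inequality. The second follows from $\M'\subset\M$.
\end{proof}

\subsection{Algorithms}\label{sec:alg}

\begin{theorem}\label{thm:alg}
The problem \textsc{Index} can be solved
\begin{enumerate}[(a)]
\item in polynomial space;
\item in polynomial time, if $\M$ has at most one window;
\item in time polynomial in the input length and $2^p$, for every $\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon=2^{-p-2}$, and take $\zeta$ from Lemma~\ref{lem:sep}. By bisection, it suffices to have a test that, given $m\in[0,1]$, certifies one of the statements $\Gamma>m-\varepsilon$ and $\Gamma\le m+\varepsilon$. By \eqref{eq:basic} and Lemma~\ref{lem:sep}, an approximation of $\Phi(m)$ within $\zeta/3$ provides such a test.

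(a) Choose $h\le\zeta/6$ dividing all finite endpoints of $\M$. Choose a multiple $H$ of $h$, beyond these endpoints, with $e^{-\beta H}/\beta\le\zeta/6$. Both can be taken of polynomial size. By Lemma~\ref{lem:thin}, replacing $\M$ with $(\M\cap h\mathbb N\cap[0,H])\cup\{\infty\}$ changes $\Phi(m)$ by at most $\zeta/6$. Put
\[
A=e^{(Q-\beta I)h},\qquad c=\int_0^he^{(Q-\beta I)u}(r-m)\,du,\qquad g=(\beta I-Q)^{-1}(r-m).
\]
The vector $g$ is the value of never stopping, and $g=c+Ag$. Backward induction starts from $g$ at time $H$, applies $x\mapsto c+Ax$ at each step, and takes positive parts at feasible times. These maps are nonexpansive in the maximum norm, so the rounding errors of the $H/h$ steps merely add up. Polynomially many digits therefore suffice, and only the current vector and the step number need be stored.

(b) Use the same grid. If there is no window, then $\Phi(m)=g(v_*)^+$. Otherwise, we must apply $\mathcal Bx=(c+Ax)^+$ to $x_0=g^+$ some number $N\le H/h$ of times. If the window does not begin at $0$, one application of \eqref{eq:gap} then gives the value at time $0$.

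Fix $\eta>0$. Consider sets $\{g>0\}=C_{-1}\subset C_0\subset C_1\subset\cdots$ and the vectors
\[
x_{n+1}=\mathbf 1_{C_n}(c+Ax_n),
\]
subject to two conditions:
\begin{enumerate}[(i)]
\item $(c+Ax_n)_v>0$ for $v\in C_n\setminus C_{n-1}$;
\item $(c+Ax_n)_v\le2\eta$ for $v\notin C_n$.
\end{enumerate}
Condition (i) alone implies $0\le x_n\le x_{n+1}$. Indeed, on $C_{n-1}$ we have $c+Ax_n\ge c+Ax_{n-1}=x_n$ by induction, and for $n=0$ we have $c+Ag^+\ge g$. Outside $C_{n-1}$, the vector $x_n$ vanishes. Together with (ii), this gives $\mathcal Bx_n-2\eta\le x_{n+1}\le\mathcal Bx_n$. Hence $\|x_N-\mathcal B^Nx_0\|_\infty\le2N\eta$, and we take $\eta=\zeta/(24(N+1))$.

The sets change at most $|S|$ times. Given the times of change, each $x_j$ results from at most $|S|+1$ powers of affine maps with substochastic linear parts. It can therefore be computed to polynomially many digits by repeated squaring.

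To find the next change after step $n$, tentatively keep the current set $C$ fixed. Then $\max_{v\notin C}(c+Ax_j)_v$ is nondecreasing in $j\ge n$. Say that $j$ \emph{passes} if an $\eta$-approximation of one of these entries exceeds $\eta$. If $N-1$ does not pass, no further change is needed. Otherwise, bisection finds a passing $j$ such that $j=n$ or $j-1$ does not pass. Add the state concerned to $C$ at step $j$, and repeat from that step. Conditions (i) and (ii) hold, and the total time is polynomial.

(c) Let $\theta_j=(\zeta/2)(1+\varepsilon)^j$ for $0\le j\le J$, where $J$ is the least integer with $\theta_J\ge1/(\beta\varepsilon)$. Let $\M'$ consist of $0$, $\infty$ and the points $\max(\M\cap[0,\theta_j])$. For $t\in\M$, let $t'$ be as in Lemma~\ref{lem:thin}. There are three cases.
\begin{itemize}
\item If $t\le\theta_0$, then $D(t')\le\zeta/2$.
\item If $\theta_0<t\le\theta_J$, then $t'\le(1+\varepsilon)t$, so $D(t')\le(1+\varepsilon)D(t)$ by concavity.
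\item If $t>\theta_J$, then $D(t')\le1/\beta\le(1+\varepsilon)D(t)$, because $e^{1/\varepsilon}\ge1+1/\varepsilon$.
\end{itemize}
Thus Lemma~\ref{lem:thin} applies with $\eta=\zeta/2$. The quantity $\Phi'(m/(1+\varepsilon))$ is at least $\zeta/2$ if $\Gamma>m+\varepsilon$, and it is zero if $\Gamma\le m-\varepsilon$. Approximating it within $\zeta/8$ gives the required test. This takes at most $J+1$ applications of \eqref{eq:gap}, and $J=O(1+\varepsilon^{-1}|\log(\beta\varepsilon\zeta)|)$.
\end{proof}

\section{Hardness under Two Windows}\label{sec:hard}

We now show that part (b) of Theorem~\ref{thm:alg} does not extend to two windows unless $\mathrm P=\mathrm{PSPACE}$. The proof passes through an idealized form of equation \eqref{eq:back}. In this section $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are norms on $[0,1]$.

\begin{definition}
A \emph{circuit} is a list of functions $x_1,\dots,x_n$ on $[0,1]$, called nodes. Each node is either a \emph{gate} $x_i=f_i^+$ or a \emph{cell} $x_i=R_{\kappa_i}f_i$ with rational $\kappa_i\ge0$. Its input has the form
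\begin{equation}\label{eq:input}
f_i(s)=a_i-b_is+\sum_{j<i}c_{ij}x_j(s),\qquad a_i\in\mathbb Q,\quad b_i,c_{ij}\in\mathbb Q_{\ge0}.
\end{equation}
A function of this form in the nodes constructed so far is called \emph{available}. The size of a circuit is the total bit length of its coefficients.
\end{definition}

\begin{theorem}\label{thm:hard}
The problem \textsc{Index} is PSPACE-complete, even for acyclic chains and the fixed feasible set
\[
\M=[0,1]\cup[2,\infty].
\]
More precisely, it is PSPACE-hard to distinguish $\Gamma>\frac12+2^{-p}$ from $\Gamma<\frac12-2^{-p}$ on these instances.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:alg}(a). Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer, 1973). Lemma~\ref{lem:qbf} below turns such a formula into a circuit. Lemma~\ref{lem:arm} turns the circuit into an arm and a number $\zeta>0$ of polynomial size. The index exceeds $\zeta$ if the formula is true and is at most $-\zeta$ if it is false. It remains to replace $r$ by $\frac12+r/(2\max|r|)$.
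\end{proof}

\begin{remark}
Place the arm of Theorem~\ref{thm:hard} beside an arm of constant reward $\frac12$. By the index theorem of Bao et al.\ (2018), operating only the constant arm is optimal exactly when $\Gamma\le\frac12$. Optimal allocation between two restricted Markov arms is therefore PSPACE-hard.
\end{remark}

\subsection{Circuits}

We use three elementary facts. First, available functions are closed under nonnegative rational combinations and the addition of rational constants. Second, if $f$ is available and $f\ge-C$ for a rational $C\ge0$, then one more cell makes
\begin{equation}\label{eq:int}
\int_0^sf(u)\,du=R_0(f+C)(s)-Cs
\end{equation}
available. Third, $|R_\kappa f-R_\kappa\tilde f|(s)\le\int_0^se^{-\kappa(s-u)}|f-\tilde f|(u)\,du$. Consequently,
\begin{equation}\label{eq:lip}
\|R_\kappa f-R_\kappa\tilde f\|_\infty\le\|f-\tilde f\|_1,
\qquad
\|R_\kappa(\kappa f)-R_\kappa(\kappa\tilde f)\|_1\le\|f-\tilde f\|_1 .
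\end{equation}

The following lemma constructs square waves of exponentially high frequency. Their upward steps come from trains of pulses. The downward steps cannot be obtained by negating a train. They come instead from a much finer train with some pulses left out.

\begin{lemma}\label{lem:clock}
Let $\ell\le1$ be a power of $2$, and let $0\le\alpha<\alpha'\le\ell$ and $\eta\in(0,1)$ be rational. Let $\chi$ be the indicator of $[\alpha,\alpha')+\ell\mathbb Z$. In time polynomial in the bit lengths of these numbers, one can construct a circuit and an available function $\hat\chi$ with $\|\hat\chi-\chi\|_1\le\eta$.
\end{lemma}

\begin{proof}
The total variation of $\chi$ on $[-1,2]$ is at most $J=8/\ell$. Choose an integer $\Lambda\ge3(J+2)/\eta$ and a power of two $\ell'\le\eta/(6\Lambda)$, both of polynomial size. Then $\ell'<\ell$. Put $\omega=\ell'/4$ and
\[
\phi(s)=\frac{3}{4\omega^3}(\omega^2-s^2)^+,
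\qquad
\pi_{a,\lambda}(s)=\sum_{i\in\mathbb Z}\phi(s-a-i\lambda).
\]
The pulse $\phi$ is a symmetric probability density on $[-\omega,\omega]$ with variance $\omega^2/5$.

\emph{Step 1: doubling the frequency.} Fix $a\in\{\alpha,\alpha'\}$. On $[0,1]$ we have $\pi_{a,2}(s)=\phi(s-a)$. By \eqref{eq:int} every rational quadratic is available, so one gate gives $\pi_{a,2}$.

Suppose that $\pi_{a,\lambda}$ is available and $\lambda\ge2\ell'=8\omega$. Define
\[
G(s)=-\operatorname{dist}(s,\,a+\lambda/2+\lambda\mathbb Z)^2 .
\]
This function has second derivative $-2$, except that its slope jumps by $2\lambda$ at each point of $a+\lambda\mathbb Z$. Hence
\[
(G*\phi)''=2\lambda\pi_{a,\lambda}-2,
\]
and two integrations make $G*\phi$ available. The constants of integration are values of explicit piecewise polynomials, so they have polynomial bit length.

At distance at least $\omega$ from $a+\lambda\mathbb Z$, we have $G*\phi=G-\omega^2/5$. At all other points, both $G*\phi$ and $G$ are at most $-(\lambda/2-2\omega)^2\le-4\omega^2$. It follows that
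\[
\frac3{4\omega^3}\Big(G*\phi+\frac65\omega^2\Big)^+=\frac3{4\omega^3}(G+\omega^2)^+=\pi_{a+\lambda/2,\lambda}.
\]
Thus one gate gives $\pi_{a+\lambda/2,\lambda}$, and then $\pi_{a,\lambda/2}=\pi_{a,\lambda}+\pi_{a+\lambda/2,\lambda}$ is available too. Repeat this for $\lambda=2,1,\frac12,\dots,2\ell'$, using three nodes each time.

\emph{Step 2: a negative train.} Although $-\pi_{\alpha',\ell}$ has not been made available, the difference
\[
\pi_{\alpha',\ell'}-\pi_{\alpha',\ell}=\sum_{\lambda=\ell,\ell/2,\dots,2\ell'}\pi_{\alpha'+\lambda/2,\lambda}
\]
has. So has
\[
\pi_{\alpha,\ell}-\pi_{\alpha',\ell}+\pi_{\alpha',\ell'}-1/\ell' .
\]
This is the derivative of $g=(\chi+\sigma)*\phi$, where $\sigma(s)=1-\{(s-\alpha')/\ell'\}$ and $\{\cdot\}$ denotes the fractional part. One integration makes $g$ available.

\emph{Step 3: removing the ripple.} Write $\mathcal Lf(s)=\Lambda\int_0^se^{-\Lambda(s-u)}f(u)\,du$. Since $g\ge0$, we have $\mathcal Lg=R_\Lambda(\Lambda g)$. One more cell thus makes $\hat\chi=\mathcal Lg-\frac12$ available. Now
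\[
\hat\chi-\chi=\mathcal L(\chi*\phi-\chi)+(\mathcal L-I)(\chi+\tfrac12)+\mathcal L\big((\sigma-\tfrac12)*\phi\big).
\]
The first term has $L^1$ norm at most $\omega J$, because $\mathcal L$ is an $L^1$ contraction. Integration by parts bounds the $L^1$ norm of the second by $(J+2)/\Lambda$. The primitive of $(\sigma-\frac12)*\phi$ that vanishes at $0$ is bounded by $\ell'$, so integration by parts bounds the third term by $2\Lambda\ell'$. Each of these bounds is at most $\eta/3$.
\end{proof}

\begin{lemma}\label{lem:qbf}
From a quantified Boolean formula one can construct in polynomial time a circuit whose last node $Y$ is a cell and satisfies
\begin{equation}\label{eq:Y}
\begin{aligned}
&Y\le\tfrac18\ \text{ on }[0,1]&&\text{if the formula is false},\\
&Y\ge\tfrac78\ \text{ on }[\tfrac34,1]&&\text{if the formula is true}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $F_0(u_1,\dots,u_k)$ be the quantifier-free part, with the variables numbered from the innermost quantifier outwards and $k\ge1$. Define
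\[
F_j(u_{j+1},\dots,u_k)=F_{j-1}(0,u_{j+1},\dots,u_k)\circ_jF_{j-1}(1,u_{j+1},\dots,u_k),
\]
where $\circ_j$ is $\vee$ for an existential quantifier and $\wedge$ for a universal one. The truth value of the formula is $F_k$.

Put $\ell_j=4^{j-k}$, and call the intervals $[i\ell_j,(i+1)\ell_j)$ the \emph{$j$-blocks}. For $1\le j\le k$ and $0\le d\le3$, let $\chi_{j,d}$ be the indicator of quarter $d$ of the $j$-blocks. We first argue as if these indicators were available exactly.

Assign to $u_j$ the value $\chi_{j,1}(s)$ at time $s$. Then $1-u_j=\chi_{j,0}+\chi_{j,2}+\chi_{j,3}$, and $F_j$ becomes a function of time that is constant on $j$-blocks. Represent a Boolean function $A$ by its two indicators $A^0$ and $A^1$. Negation interchanges them, and any binary connective is computed by
\[
(A\circ B)^c=\sum_{a\circ b=c}(A^a+B^b-1)^+ .
\]
This makes $y_0^c=\mathbf 1\{F_0=c\}$ available for $c=0,1$.

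We now construct $y_j^c$ inductively so that
\begin{equation}\label{eq:inv}
0\le y_j^c\le1,\qquad \int_Iy_j^c=\ell_0\,\mathbf 1\{F_j=c\text{ on }I\}\quad\text{for every $j$-block }I .
\end{equation}
This holds for $j=0$. Given the functions for $j-1$, introduce the four cells
\[
Z^{d,c}=R_0\Big[\ell_0^{-1}\big((y_{j-1}^c+\chi_{j,d}-1)^++\chi_{j,0}+\chi_{j,1}+\chi_{j,2}-1\big)\Big],
\qquad d,c\in\{0,1\}.
\]
The input equals $\ell_0^{-1}(y_{j-1}^c\chi_{j,d}-\chi_{j,3})$. Suppose that $Z^{d,c}$ begins a $j$-block at $0$. During quarter $d$ it rises to $\mathbf 1\{F_{j-1}(d,u_{j+1},\dots,u_k)=c\}$. It keeps this value through quarter $2$. It returns to $0$ during quarter $3$, whose length is at least $\ell_0$. So it begins every $j$-block at $0$ and always lies in $[0,1]$. Therefore
\[
y_j^c:=\frac{\ell_0}{\ell_{j-1}}\sum_{a\circ_jb=c}\big(Z^{0,a}+Z^{1,b}+\chi_{j,2}-2\big)^+
=\frac{\ell_0}{\ell_{j-1}}\,\chi_{j,2}\,\mathbf 1\{F_j=c\},
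\]
which satisfies \eqref{eq:inv}. Finally, let $Y=R_0(y_k^1/\ell_0)$. It vanishes identically if the formula is false, and it equals $1$ on $[\frac34,1]$ if the formula is true.

The construction so far has polynomially many nodes, say $n_0$. The weights entering each node sum to at most a number $K_0\ge1$ of polynomial size. Replace every $\chi_{j,d}$ by its approximation from Lemma~\ref{lem:clock}, with $\eta=K_0^{-n_0}/8$. By \eqref{eq:lip} and induction over the nodes, $Y$ changes by at most $\frac18$ in the supremum norm.
\end{proof}

\subsection{Realizing a circuit by a restricted arm}

Each node will become a state of the chain, and $s$ will be the time remaining until the forbidden interval $(1,2)$ begins. That interval has two roles. It resets the values of these states to zero. It also produces the term $-s$ in \eqref{eq:input}, without which every node would be nondecreasing.

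\begin{lemma}\label{lem:arm}
Let $\M=[0,1]\cup[2,\infty]$. From a circuit whose last node $Y$ is a cell, one can construct in polynomial time an acyclic arm and a rational $\zeta>0$ with the following property. In the first case of \eqref{eq:Y} we have $\Gamma\le-\zeta$, and in the second case $\Gamma>\zeta$.
\end{lemma}

\begin{proof}
Append one cell to the circuit, so that $x_{n-1}=Y$ and $x_n=R_0(Y-\frac12)$. Let $K\ge2$ be an integer upper bound on all the sums $|a_i|+b_i+\sum_jc_{ij}+\kappa_i$, with $\kappa_i=0$ for gates. By induction and the last assertion of Lemma~\ref{lem:back}, $f_i$ and $x_i$ are bounded by $K^i$ and are Lipschitz with constant $(2K)^{i+1}$. Put
\[
\Lambda=16(2K)^{2n+1},\qquad\beta=\frac1{4\Lambda},\qquad\delta=\frac1{4K\Lambda^2}.
\]

\emph{Step 1: perturbing the circuit.} Set $(\lambda_i,\bar\kappa_i)=(\Lambda,\Lambda)$ for a gate and $(\lambda_i,\bar\kappa_i)=(1,\kappa_i+1/\Lambda)$ for a cell. Let $\rho$ be any continuous function with
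\begin{equation}\label{eq:ramp}
|\rho(s)+s|\le8\beta\qquad(0\le s\le1).
\end{equation}
Define
\begin{equation}\label{eq:X}
X_i=R_{\bar\kappa_i}(\lambda_i\bar f_i),\qquad \bar f_i=a_i+b_i\rho+\sum_{j<i}c_{ij}X_j .
\end{equation}
Comparing $f_i$ with the constant $f_i(s)$ gives
\[
|R_\Lambda(\Lambda f_i)(s)-f_i(s)^+|\le(2K)^{i+1}/\Lambda+K^ie^{-\Lambda s}.
\]
Also $\|R_{\kappa_i+1/\Lambda}f_i-R_{\kappa_i}f_i\|_\infty\le K^i/\Lambda$. Write $E=2(2K)^{n+1}/\Lambda$, so that $E\ge8\beta$. By \eqref{eq:lip},
\[
\|X_i-x_i\|_1\le\|\bar f_i-f_i\|_1+E ,
\]
and for cells the same bound holds for $\|X_i-x_i\|_\infty$. By induction, the right-hand side is at most $(2K)^iE$. In particular,
\begin{equation}\label{eq:XY}
\|X_{n-1}-Y\|_\infty\le(2K)^nE=\tfrac18 .
\end{equation}

\emph{Step 2: the function $\rho$.} Introduce three states $w_1\to w_2\to w_3$. Both transitions have rate $\beta$, the state $w_3$ is absorbing, and
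\[
r(w_1)=0,\qquad r(w_2)=2,\qquad r(w_3)=-4/\beta^2 .
\]
Take the charge $m=0$. From time $2$ onwards there is no restriction, and the values of the three states are $1/(2\beta)$, $1/\beta$ and $0$.

For $0\le u\le1$, let $\Delta_j(u)$ be the value of $w_j$ at time $2$ minus the right-hand side of \eqref{eq:gap} at $t=2-u$. Then $\Delta_j(0)=0$ and
\[
\Delta_3(u)=\frac{4(1-e^{-\beta u})}{\beta^3},\qquad
\Delta_2'=\beta\Delta_3-2\beta\Delta_2,\qquad
\Delta_1'=\beta\Delta_2-2\beta\Delta_1 .
\]
Since $4ue^{-\beta}/\beta^2\le\Delta_3(u)\le4u/\beta^2$, we obtain
\[
0\le\Delta_2\le2/\beta,\qquad \Delta_2(1)\ge2e^{-3\beta}/\beta\ge1/\beta,\qquad 0\le\Delta_1(1)\le2 .
\]
Write $W_j(s)=U^0(1-s,w_j)$. These bounds give
\begin{equation}\label{eq:init}
W_3\equiv0,\qquad W_2(0)=0,\qquad \frac1{2\beta}-2\le W_1(0)\le\frac1{2\beta}.
\end{equation}
By \eqref{eq:back}, we have $0\le W_2\le2$ and $0\le W_1(s)-e^{-2\beta s}W_1(0)\le2\beta$. Moreover, $(1-e^{-2\beta s})W_1(0)$ lies in $[s-5\beta,s]$. Hence
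\[
0\le W_1(s)-W_1(0)+s\le7\beta .
\]
Use \eqref{eq:gap} to compute a rational $\hat W$ within $\beta$ of $W_1(0)$. Then $\rho=W_1-\hat W$ satisfies \eqref{eq:ramp}.

\emph{Step 3: the states of the circuit.} Add states $v_1,\dots,v_n$ and an absorbing state $z$. For $j<i$, put
\[
q_{v_iv_j}=\delta^{i-j}\lambda_ic_{ij},\qquad
q_{v_iw_1}=\delta^i\lambda_ib_i,\qquad
r(v_i)=\delta^i\lambda_i(a_i-b_i\hat W).
\]
These rates out of $v_i$ sum to at most $\delta\Lambda K=\beta\le\bar\kappa_i/4$. Choose $q_{v_iz}$ so that $q_{v_i}+\beta=\bar\kappa_i$. Then $q_{v_iz}\ge\bar\kappa_i/2$. The chain is acyclic, and we start it at $v_*=v_n$.

Let $\bar r$ be one plus the largest reward assigned so far, and set
\[
r(z)=-B,\qquad B=64\Lambda\bar r/\beta .
\]
Suppose that the arm is in $v_i$ at time $1$ and is not stopped then. It jumps directly to $z$ before time $\frac32$ with probability at least $\frac12(1-e^{-3/(8\Lambda)})\ge1/(16\Lambda)$. In that event it must be operated in $z$ for a discounted time of at least $\frac14$. For $|m|\le1$, continuing is thus worth at most $\bar r/\beta-B/(64\Lambda)=0$. Therefore
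\begin{equation}\label{eq:reset}
U^m(1,v_i)=0\qquad(1\le i\le n,\ |m|\le1).
\end{equation}
The value of $z$ is zero throughout $[0,1]$. Lemma~\ref{lem:back}, induction on $i$ and the positive homogeneity of $R_\kappa$ now give
\[
U^0(1-s,v_i)=\delta^iX_i(s),
\]
with $X_i$ as in \eqref{eq:X}.

\emph{Step 4: the index.} Let $\zeta=\beta\delta^n/16$ and $|m|\le\zeta$. By \eqref{eq:reset} and Lemma~\ref{lem:back},
\[
\Phi(m)=R_{1/\Lambda}f^m(1),\qquad f^m(s)=-\delta^n/2-m+\delta\,U^m(1-s,v_{n-1}).
\]
By \eqref{eq:basic} and \eqref{eq:XY},
\[
\big|f^m-\delta^n(Y-\tfrac12)\big|\le\delta^n/8+2|m|/\beta\le\delta^n/4 .
\]
In the first case of \eqref{eq:Y}, we get $f^m\le-\delta^n/8$ on $[0,1]$. So $\Phi(-\zeta)=0$ and $\Gamma\le-\zeta$. In the second case, $f^m\ge\delta^n/8$ on $[\frac34,1]$. So $\Phi(\zeta)>0$ and $\Gamma>\zeta$. All numbers in the construction have polynomial bit length.
\end{proof}

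\subsection{Integer time}

For an integer-time arm, the forbidden interval can be shrunk to one instant.

\begin{theorem}\label{thm:discrete}
The problem \textsc{Index} is PSPACE-complete for integer-time arms with a triangular transition matrix and $\M=(\mathbb N\setminus\{T\})\cup\{\infty\}$, where $T\ge1$ is given in binary.
\end{theorem}

\begin{proof}
Since $\tau\ge1$, the inequality $\Gamma>m+\varepsilon$ implies $\Phi(m)\ge\varepsilon$. Membership then follows by backward induction, as in Theorem~\ref{thm:alg}(a).

For hardness, let $h=1/N$, where $N\ge4$ is an integer with $N\ge\max_v(q_v+\beta)$, to be fixed below. Take the arm of Lemma~\ref{lem:arm} with three changes:
\[
\hat W=\frac1{2\beta},\qquad r(w_3)=-\frac1{(\beta h)^2},\qquad B=\frac{2\Lambda\bar r}{\beta h^2}.
\]
Define $\gamma=1-\beta h$, $\gamma P=I+h(Q-\beta I)$ and $T=N+1$. Multiply rewards and charges by $h$, which does not affect the comparison of $\Gamma$ with $m$. A backward step at a feasible time is then
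\begin{equation}\label{eq:euler}
x\longmapsto\big(x+h[r-m+(Q-\beta I)x]\big)^+ .
\end{equation}
At time $T$ the positive part is omitted.

Let $m=0$. At times $T$ and later, the values of $w_1$ and $w_2$ are $1/(2\beta)$ and $1/\beta$. At time $T$, the value of $w_3$ is $hr(w_3)$. At time $N$, the values of $w_1$ and $w_2$ are therefore $1/(2\beta)$ and $(1/\beta+h^2\beta r(w_3))^+=0$. For $|m|\le1$, continuing from $v_i$ at time $N$ is worth at most $\bar r/\beta-h^2B/(2\Lambda)=0$. Thus the initial conditions \eqref{eq:init} and \eqref{eq:reset} hold at time $N$.

Let $x(s)$, $0\le s\le1$, solve \eqref{eq:back} with $m=0$ and these initial values. The estimates of Lemma~\ref{lem:arm} apply to it. Its components at $z$ and $w_3$ vanish, as do those of the iteration \eqref{eq:euler}. Hence $x$ does not depend on $h$, and its supremum and Lipschitz constant have bounds of polynomial size.

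Over one step of length $h$, freeze $f_v$ in \eqref{eq:back} at its initial value. The result is
\[
\big(e^{-\kappa_vh}x_v+(1-e^{-\kappa_vh})f_v/\kappa_v\big)^+ .
\]
It differs by at most $Ch^2$ from the exact solution, and by at most $Ch^2$ from \eqref{eq:euler}. Here $C$ has polynomial size and is independent of $h$. The map \eqref{eq:euler} is nonexpansive, so the value at time $N-j$ is within $2Ch$ of $x(jh)$ for $0\le j\le N$.

Choose $N$ of polynomial size with $2Ch\le\delta^n/16$. For $|m|\le\zeta$, the inputs to $v_n$ then have the signs found in Step~4 of Lemma~\ref{lem:arm}. If the formula is false, they are all negative, and the value of $v_n$ stays at zero. If it is true, the last input is positive, and so is the value at time $0$. Normalizing the rewards completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Switch restrictions preserve the optimality of index policies, but they change the cost of computing the indices. With one window, the stopping region of a finite Markov arm moves monotonically, and any polynomial number of digits of the index can be found in polynomial time. One nonpreemptable period between two windows is enough to make the same task PSPACE-complete, even for an acyclic chain. The obstruction concerns high precision and exactly optimal decisions. An accuracy of $\varepsilon$ is always attainable at a cost polynomial in $1/\varepsilon$.

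Two questions remain. We have shown that the exact comparison of $\Gamma$ with a rational number is PSPACE-hard, but our upper bound covers only approximation to a prescribed number of digits. Also, the hard arms have transition rates on widely separated scales. We do not know the complexity when all rates, including the discount rate, lie within a polynomial factor of one another.

\end{document}
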